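\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Sets of weak limits]{The sets of weak limits of consecutive projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider projections, taken in an arbitrary order, onto $K$ closed convex sets in a Hilbert space that meet only at the origin. We characterize the sets of partial weak limits of such iterations. For $K=4$ they are exactly the weakly compact sets formed by the origin and by certain monotone loops through it. When $K$ is not prescribed, they are exactly the limit sets of sequences obeying an approximate monotonicity condition. We deduce that a compact connected polyhedron is homeomorphic to a set of weak limits if and only if it has finitely many cut points, and that four convex sets suffice if and only if it has at most one. For four sets some subsequence of the iterates always converges weakly to the common point. For five sets this fails.
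\end{abstract}

\maketitle

\section*{Introduction}

All Hilbert spaces in this paper are real. We write $\la\cdot,\cdot\ra$ for the scalar product, $|\cdot|$ for the norm, and $B(x,r)$ for a closed ball.

Suppose that $K\ge2$ closed convex subsets $A_1,\dots,A_K$ of a Hilbert space $H$ have $0$ as their only common point, and let $P_i$ be the nearest point map onto $A_i$. A point $x_0\in H$ and a sequence $i(n)$ taking each of the values $1,\dots,K$ infinitely often generate the iterates
\begin{equation}\label{pr}
x_n=P_{i(n)}x_{n-1},\qquad n=1,2,\dots
\end{equation}
Let $W(x_0)$ be the set of their partial weak limits.

For subspaces $W(x_0)=\{0\}$ by the theorem of Amemiya and Ando \cite{AA}. The convergence is in norm if the indices are periodic \cite{N}, \cite{Ha}, but not in general \cite{P}, \cite{KM}, \cite{KP}.

For convex sets norm convergence can fail even if $K=2$ \cite{H}, \cite{K08}. The equality $W(x_0)=\{0\}$ holds for periodic indices \cite{Bre}. Dye and Reich \cite{DR} proved it for quasi-periodic indices, for $K\le3$, and under a weak symmetry assumption. Borodin and Kopeck\'a \cite{BK} asked whether it always holds, and found restrictions on $W(x_0)$. By their Theorem~1, each nonzero $w\in W(x_0)$ is accompanied by another point $w'\in W(x_0)$, lying in at least three of the sets, such that
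\begin{equation}\label{bk}
\la w'-w,a\ra\ge0\quad\text{for all }a\in\bigcap\{A_i: w\in A_i\}.
\end{equation}
In particular, $|w'|>|w|$. For infinite families of sets, examples with nontrivial weak limits are given in \cite{BK2}.

We take up the inverse question.

\begin{problem}
Which sets occur as $W(x_0)$?
\end{problem}

Theorem~\ref{four} answers it for $K=4$. Every nonzero weak limit lies on a whole curve of weak limits which leaves the origin, obeys \eqref{bk} locally, grows in norm, and returns weakly to the origin. Conversely, every weakly compact union of such curves occurs. Theorem~\ref{all} gives a necessary and sufficient condition when the number of sets is not prescribed. For a prescribed $K\ge5$ it leaves a gap of one set. Theorem~\ref{poly} lists the polyhedra that occur. For example, four sets can produce a copy of any sphere or torus, while no number of sets produces an arc. In particular, the question of \cite{BK} has a negative answer. By Theorem~\ref{five}, for five sets $W(x_0)$ need not even contain $0$.

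Our necessary conditions develop the argument behind \eqref{bk}. The constructions use three earlier ideas. Driving a point slowly by means of an auxiliary coordinate goes back to Hundal \cite{H}, see also \cite{K08}. Imitating many projections by words in a few, on widely separated time scales, is the method of Paszkiewicz \cite{P}, developed in \cite{KM} and \cite{KP}. The Gaussian curve \eqref{gauss} was used by Bauschke and Tung \cite{BT} to build weakly null orbits of firmly nonexpansive maps.

\section{Limit sets of projections on convex sets}\label{sec:nec}

Let $E$ be a separable Hilbert space. We call $W\subset E$ a \emph{$K$-limit set} if $W=W(x_0)$ for some sequence \eqref{pr} in a Hilbert space $H$ containing $E$ as a closed subspace. Every $W(x_0)$ lies in a separable subspace, so separability is no restriction. Limit sets carry the weak topology, which is compact and metrizable on closed balls of $E$.

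A \emph{frame} is a family of bounded closed convex sets $B_1,\dots,B_K\subset E$ with $\bigcap B_i=\{0\}$. Following \cite{BK}, we put
$$
B_J=\bigcap_{j\in J}B_j,\qquad J(w)=\{i: w\in B_i\}.
$$
Note that $J(v)\subset J(w)$ for all $v$ in a weak neighborhood of $w$.

A bounded sequence $y_0,y_1,\ldots\in E$ is \emph{admissible} for the frame if there are sets $J_n\subset\{1,\dots,K\}$ with $|J_n|\ge2$, each index belonging to infinitely many of them, such that
\begin{itemize}
\item[(A1)] $y_n-y_{n-1}\wto0$;
\item[(A2)] for each $i$, the partial weak limits of $\{y_n: i\in J_n\}$ lie in $B_i$;
\item[(A3)] $\la y_n-y_{n-1},a\ra\ge-\varepsilon_n$ for all $a\in B_{J_n}$, where $\sum\varepsilon_n<\infty$.
\end{itemize}

A weakly continuous map $\gamma$ of an interval into $E$ is \emph{ascending} if, for each $t$, we have $|J(\gamma(t))|\ge2$, and $t$ has a neighborhood on which all the functions $\la\gamma(\cdot),a\ra$, $a\in B_{J(\gamma(t))}$, are nondecreasing. A concatenation of ascending paths is ascending. A \emph{petal} is an ascending, norm continuous curve $\gamma:(r_-,r_+)\to E$, $0\le r_-<r_+<\infty$, such that
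$$
|\gamma(r)|=r\ \text{ for all } r,\qquad \gamma(r)\wto0\ \text{ as }r\to r_-\text{ and as }r\to r_+ .
$$

\begin{theorem}\label{four}
For $W\subset E$ the following are equivalent:
\begin{itemize}
\item[(i)] $W$ is a $4$-limit set;
\item[(ii)] $W$ is the set of partial weak limits of a sequence admissible for a frame of four sets;
\item[(iii)] $W$ is weakly compact, $0\in W$, and for some frame of four sets $W\setminus\{0\}$ is a union of petals.
\end{itemize}
\end{theorem}

\begin{theorem}\label{all}
Every $K$-limit set is the set of partial weak limits of a sequence admissible for a frame of $K$ sets. Conversely, the partial weak limits of any such sequence form a $(K+1)$-limit set.
\end{theorem}

We prove the necessary conditions here, and their sufficiency in Section~\ref{sec:suf}.

\begin{proof}[Proof of the first part of Theorem~\ref{all} and of (i)$\Rightarrow$(ii)]
Let $W(x_0)\subset E$. Deleting repetitions, we get $i(n)\ne i(n+1)$. For $a\in A_{i(n)}$,
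$$
|x_n-a|^2+|x_n-x_{n-1}|^2\le|x_{n-1}-a|^2 .
$$
Taking $a=0$ shows that the numbers $\varepsilon_n=(|x_{n-1}|^2-|x_n|^2)/2$ are nonnegative and summable, and that $|x_n-x_{n-1}|\to0$. For general $a\in A_{i(n)}$ we get $\la x_n-x_{n-1},a\ra\ge-\varepsilon_n$. Let $y_n$ be the orthogonal projection of $x_n$ onto $E$. Then $x_n-y_n\wto0$, as $W(x_0)\subset E$. Hence (A1)--(A3) hold with $B_i=A_i\cap E\cap B(0,|x_0|)$ and $J_n=\{i(n),i(n+1)\}$.
\end{proof}

Summing (A3), and using (A1) for the last step, we obtain the following form of \eqref{bk}. It holds for limits along a free ultrafilter as well.
\begin{itemize}
\item[(M)] Let $l_k\le m_k$, $l_k\to\infty$, $y_{l_k}\wto p$ and $y_{m_k}\wto q$. If $J_n\subset J(a)$ whenever $l_k<n<m_k$, then $\la q-p,a\ra\ge0$.
\end{itemize}

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
The set $W$ is nonempty and weakly compact. So it suffices to find a petal in $W$ through a given nonzero $w\in W$.

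Let $N_0=0$, and let $N_{s+1}$ be the least $n>N_s$ with $J_{N_s+1}\cup\dots\cup J_n=\{1,2,3,4\}$. Choose $n_k\to\infty$ with $y_{n_k}\wto w$, and $s_k$ with $N_{s_k}\le n_k\le N_{s_k+1}$. Fix a free ultrafilter on $\mathbb N$. In this proof, limits in $k$ are weak limits along it, and ``almost all $k$'' refers to it. For $j\in\mathbb Z$ put
$$
\Gamma_j=\{\lim y_{l_k}: N_{s_k+j}\le l_k\le N_{s_k+j+1}\text{ for large }k\},\qquad v_j=\lim y_{N_{s_k+j}} .
$$
Then $v_j,v_{j+1}\in\Gamma_j\subset W$ and $w\in\Gamma_0$. With respect to a metric for the weak topology, $\Gamma_j$ is a Hausdorff limit of finite chains whose mesh tends to zero by (A1). It is therefore weakly compact and connected. By (A2) it meets each $B_i$.

Let $p=\lim y_{l_k}$ and $q=\lim y_{m_k}$, where $N_{s_k+j}\le l_k\le m_k\le N_{s_k+j+1}$. We claim that
\begin{equation}\label{holder}
|q|^2-|p|^2\ge\tfrac12|q-p|^2 .
\end{equation}
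The sets $J_n$, $l_k<n<m_k$, contain at most three indices altogether. Let $\nu_k$ be the least $n\in(l_k,m_k)$ with $|J_{l_k+1}\cup\dots\cup J_n|=3$, and let $\nu_k=m_k$ if there is none. Put $z=\lim y_{\nu_k}$. By (A1) and (A2), for almost all $k$,
$$
J_{l_k+1}\subset J(p),\qquad J_{\nu_k-1}\cup J_{\nu_k}\subset J(z).
$$
For $l_k<n<\nu_k$ we have $J_n=J_{l_k+1}$. For $\nu_k<n<m_k$ we have $J_n\subset J_{\nu_k-1}\cup J_{\nu_k}$. Thus (M) gives $\la z-p,p\ra\ge0$ and $\la q-z,z\ra\ge0$. Consequently $|q|^2-|p|^2\ge|q-z|^2+|z-p|^2$, which implies \eqref{holder}.

Any two points of $\Gamma_j$ satisfy \eqref{holder} in one order or the other. Hence the numbers $r_j=|v_j|$ are nondecreasing, and the norm maps $\Gamma_j$ injectively into $[r_j,r_{j+1}]$, with a uniformly norm continuous inverse. So $\Gamma_j$ is norm compact, and the two topologies agree on it. By connectedness its image is all of $[r_j,r_{j+1}]$. The inverses combine into a norm continuous curve $\gamma$ with $|\gamma(r)|=r$.

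Put $r_-=\inf r_j$ and $r_+=\sup r_j<\infty$. By \eqref{holder}, the norm diameter of $\Gamma_j$ tends to zero as $j\to\pm\infty$. Since $\Gamma_j$ meets every $B_i$, these sets shrink weakly to $0$. If one of the bounds $r_\pm$ is attained, then $v_j$ is eventually constant in the corresponding direction, so this bound is $0$. It follows that $r_-<|w|<r_+$, and that $\gamma(r)\wto0$ at both ends.

It remains to see that $\gamma$ is ascending. By (A2), $|J(\cdot)|\ge2$ on $W$. Fix $r\in(r_-,r_+)$ and a weakly open $V\ni\gamma(r)$ whose weak closure misses all $B_i$ with $i\notin J(\gamma(r))$. By (A2), $J_n\subset J(\gamma(r))$ for all large $n$ with $y_n\in V$. Take an open interval $U\ni r$ with $\gamma(U)\subset V$, and $r'<r''$ in $U$. Write $\gamma(r')=\lim y_{l_k}$ and $\gamma(r'')=\lim y_{m_k}$ as in the definition of the $\Gamma_j$. By \eqref{holder}, $l_k<m_k$ for almost all $k$, and every $\lim y_{\nu_k}$ with $l_k\le\nu_k\le m_k$ lies in $\gamma([r',r''])\subset V$. Hence for almost all $k$ all the points $y_n$, $l_k\le n\le m_k$, lie in $V$. Now (M) yields $\la\gamma(r'')-\gamma(r'),a\ra\ge0$ for $a\in B_{J(\gamma(r))}$.
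\end{proof}

\begin{corollary}\label{cut}
If $K=4$, then a subsequence of \eqref{pr} converges weakly to $0$. The set $W(x_0)$ is arcwise connected, and none of its nonzero points is a cut point.
\end{corollary}

\begin{proof}
A petal together with $0$ is a simple closed curve.
\end{proof}

\section{Projections with prescribed weak limits}\label{sec:suf}

Both converse statements follow from one construction.

\begin{theorem}\label{real}
Let $\{y_n\}$ be admissible for a frame of $K$ sets. Assume that $|J_n|\ge3$ for infinitely many $n$, and that $y_{n-1},y_n\in B_{J_n}$ whenever $|J_n|=2$. Then the partial weak limits of $\{y_n\}$ form a $K$-limit set.
\end{theorem}

We first replace $\{y_n\}$ by a sequence that can be generated by projections onto infinitely many sets. Then we imitate these projections with $K$ sets. The errors have to tend to zero, since the limit set is to be reproduced exactly.

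Let $u(t)\in L_2=L_2(\mathbb R)$ be the normalized function $s\mapsto e^{-2(s-t)^2}$. Then $u(t)\wto0$ as $t\to\infty$, and
\begin{equation}\label{gauss}
\la u(s),u(t)\ra=e^{-(s-t)^2},\quad \la u'(s),u'(t)\ra=(2-4(s-t)^2)e^{-(s-t)^2}.
\end{equation}
By scaling we may assume in Theorem~\ref{real} that $|y_n|\le1/2$.

\begin{lemma}\label{plan}
Under these assumptions there are points $X_0,X_1,\dots$ in $G=E\oplus L_2$ with $|X_k|\le2$, sets $I_k\subset\{1,\dots,K\}$ of two or three elements, and indices $i_k\in I_k$ with the following properties. Put $D_k=X_k-X_{k-1}$ and $f_k(x)=\la D_k,x-X_k\ra$.
\begin{itemize}
\item[(a)] Each index occurs as $i_k$ infinitely often, $|I_k|=3$ infinitely often, and $|D_k|\to0$.
\item[(b)] The sequences $\{X_k\}$ and $\{y_n\}$ have the same partial weak limits. Those of $\{X_k:i\in I_k\}$ lie in $B_i$.
\item[(c)] $c_k:=\inf\{f_k(a):a\in B_{i_k}\}>0$.
\item[(d)] If $k<l$, $I_k=I_l$ and $|I_k|=2$, then $f_k\ge0$ on $[X_{l-1},X_l]$.
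\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi_J(p)=\sup_{a\in B_J}\la-p,a\ra\ge0$ and $\varphi_j=\varphi_{\{j\}}$. The function
$$
p\mapsto\inf\Big\{\sum_{j\in J}\varphi_j(p_j):\ \sum_{j\in J}p_j=p\Big\}
$$
is sublinear, and it is continuous because the $B_j$ are bounded. It dominates $p\mapsto\la-p,a\ra$ exactly when $a\in B_J$. By the Hahn--Banach theorem it equals $\varphi_J$. So (A3) allows us to write
$$
y_n-y_{n-1}=\sum_{j\in J_n}p_{n,j},\qquad\sum_{n,j}\varphi_j(p_{n,j})<\infty .
$$
Choose $1/2\ge\delta_n\searrow0$ so fast that the numbers $\sigma_{n,j}=\varphi_j(p_{n,j})+\delta_n|p_{n,j}|$ are summable. After discarding finitely many $y_n$, their sum is at most $1/4$. Put $L_n=1+100\sum_j(|p_{n,j}|+\sigma_{n,j})$.

Replace the step from $y_{n-1}$ to $y_n$ by $N_n$ rounds, each consisting of the steps $p_{n,j}/N_n$, $j\in J_n$. Call the resulting sequence $\{Y_k\}$. To its step $d_k=Y_k-Y_{k-1}=p_{n,j}/N_n$ attach
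$$
i_k=j,\qquad\sigma_k=\sigma_{n,j}/N_n,\qquad h_k=L_n/N_n .
$$
Let $I_k=J_n$ if $|J_n|=2$. Otherwise let $I_k$ be any three-element subset of $J_n$ containing $j$. Take $N_n$ so large that the new points lie within $\delta_n$ of $[y_{n-1},y_n]$ and that $\sum h_k^2=\sum|J_n|L_n^2/N_n\le10^{-6}$. Then $|Y_k|\le1$, $|d_k|+\sigma_k\le h_k/100$, and $t_k=h_1+\dots+h_k\to\infty$. Moreover,
\begin{equation}\label{slack}
\la d_k,y\ra\ge-\sigma_k\quad\text{if }\dist(y,B_{i_k})\le\delta_n .
\end{equation}

Define $X_k=Y_k+r_ku(t_k)$, where $t_0=0$, $r_k>0$ and
$$
r_k^2=2-|Y_k|^2+\sum_{l>k}(2\sigma_l+10h_l^2).
$$
Then $1\le r_k\le|X_k|\le\sqrt3$ and $|r_k-r_{k-1}|\le|d_k|+\sigma_k+5h_k^2\le h_k/50$. Hence
\begin{equation}\label{split}
D_k=r_k(u(t_k)-u(t_{k-1}))+Z_k,\qquad|Z_k|\le0.03h_k,
\end{equation}
and the first summand has norm at most $2.5h_k$. In particular $|D_k|\le3h_k$, and (a) holds. So does (b), since $X_k-y_n\wto0$ when $n$ is the step from which $k$ comes. Further,
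$$
-\la D_k,X_k\ra=\tfrac12\big(|X_{k-1}|^2-|X_k|^2-|D_k|^2\big)\ge\sigma_k+h_k^2/2 .
$$
Together with \eqref{slack} this gives (c).

For (d), let $m\in\{l-1,l\}$ and $\tau=t_m-t_k\ge0$. The step $l$ comes from a step $n'\ge n$ with $J_{n'}=I_k$. By assumption $[y_{n'-1},y_{n'}]\subset B_{i_k}$, so \eqref{slack} applies to $y=Y_m$. If $\tau\ge1/4$, then
$$
f_k(X_m)\ge r_m\big(r_ke^{-\tau^2}-r_{k-1}e^{-(\tau+h_k)^2}\big)\ge r_me^{-\tau^2}\big(r_k-r_{k-1}e^{-h_k/2}\big)\ge0 .
$$
Let $\tau<1/4$. By \eqref{gauss}, $\la u'(s),u'(t)\ra\ge1$ for $|s-t|\le1/3$. So for $k<j\le m$ we get from \eqref{split}
$$
\la D_k,D_j\ra\ge h_kh_j(1-2\cdot2.5\cdot0.03-0.03^2)>0 .
$$
Summing over $j$ gives $f_k(X_m)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{real}]
We use only the conclusions of Lemma~\ref{plan}. Call $k$ \emph{double} or \emph{triple} according to the size of $I_k$, and write $I_k=\{i_k,j_k\}$ or $I_k=\{i_k,j_k,j_k'\}$.

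\smallskip
1. \emph{Auxiliary sets.} For double $k$ let $T_k=[X_{k-1},X_k]$. For triple $k$ let
$$
\rho_k=\min\{1/k,c_k/10\},\qquad T_k=\co\big(\{X_k\}\cup B(X_{k-1},\rho_k)\big).
$$
These sets lie in $B(0,3)$, and their diameters tend to zero. By (b), for every continuous affine function $f$ on $G$,
\begin{equation}\label{far}
\inf_{B_i}f>c\ \Longrightarrow\ f\ge c\text{ on $T_l$ for all large $l$ with }i\in I_l .
\end{equation}
Let $C_k$ be the closed convex hull of $0$, $X_k$, and all those $T_l$ with $l>k$ and $i_k\in I_l$ on which $f_k\ge0$ (if $k$ is double) or $f_k\ge c_k/2$ (if $k$ is triple). These sets have three properties.

First, $X_k$ is the nearest point of $C_k$ to each $x\in T_k$. Indeed, for triple $k$ we have $x-X_k=t(v-D_k)$ with $t\ge0$ and $|v|\le\rho_k$. Each of the points $z\ne X_k$ generating $C_k$ therefore satisfies $\la x-X_k,z-X_k\ra\le t(5\rho_k-c_k/2)\le0$. For double $k$ this product equals $-tf_k(z)\le0$.

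Second, $\bigcap C_k=\{0\}$. Indeed, a point $x\ne0$ can be strictly separated from some $B_i$. By \eqref{far}, $x\notin C_k$ for large $k$ with $i_k=i$.

Third, by (c) and \eqref{far} the set
$$
F_k=\{l\ne k:\ i_k\in I_l,\ T_l\not\subset C_k\}
$$
is finite. If $k$ is double, then by (d) it contains no $l>k$ with $I_l=I_k$.

\smallskip
2. \emph{The sets $A_i$.} For triple $k$ let $k^-$ be the preceding triple number, or $1$ if there is none. Fix $0<\theta_l\le2^{-l}$ such that
\begin{equation}\label{theta}
5\sum_{k^-\le l<k}\theta_l\le\rho_k\quad\text{for every triple }k .
\end{equation}
Parameters $0<\alpha_k\le\theta_k$ and, for triple $k$, $\beta_k\in[\alpha_k,\theta_k]$ will be chosen in part~4. Let $H=G\oplus\ell_2\oplus\ell_2$, with points $(x,\xi,\eta)$. The coordinates $\xi_k$ are indexed by all $k\ge1$, and the coordinates $\eta_k$ by the triple $k$. For double $k$, all terms involving $\eta_k$, $\beta_k$ or $j_k'$ are to be omitted below. Define $A_1,\dots,A_K$ by imposing, for every $k$, the conditions
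\begin{equation}\label{sets}
\begin{gathered}
\dist(x,C_k)\le s_k:=\xi_k/\alpha_k+\eta_k/\beta_k\ \text{ on }A_{i_k},\\
\xi_k=0\ \text{ on }A_{j_k},\qquad\eta_k=0\ \text{ on }A_{j'_k}.
\end{gathered}
\end{equation}
These sets are closed and convex. A common point has $\xi=\eta=0$ and $x\in\bigcap C_k$, so $\bigcap A_i=\{0\}$.

Let $(x',\xi',\eta')=P_i(x,\xi,\eta)$, where $\xi,\eta\ge0$. The coordinates required to vanish on $A_i$ are set to zero, and the unconstrained ones are kept. For $k$ with $i_k=i$, minimization with $x'$ fixed gives
\begin{equation}\label{aux}
\xi_k'=\xi_k+\frac{\lambda_k}{\alpha_k},\quad\eta_k'=\eta_k+\frac{\lambda_k}{\beta_k},\quad\lambda_k=\kappa_k(\dist(x',C_k)-s_k)_+,
\end{equation}
where $\kappa_k=(\alpha_k^{-2}+\beta_k^{-2})^{-1}\le4^{-k}$. Thus $x'$ minimizes
$$
|x'-x|^2+\sum_{i_k=i}\kappa_k(\dist(x',C_k)-s_k)_+^2 .
$$
Since $s_k\ge0$, this function is differentiable, and we obtain
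\begin{equation}\label{move}
x-x'=\sum_{i_k=i}\lambda_k\nu_k .
\end{equation}
Here $\nu_k$ is the unit vector pointing to $x'$ from its nearest point in $C_k$, or $0$ if $x'\in C_k$. We put $\lambda_k=0$ if $i_k\ne i$.

Our iterates start at $(X_0,0,0)$. Their norms are at most $2$, so $\dist(x,C_k)\le2$ throughout. If $\lambda_k>0$, then the new value of $s_k$ is $\dist(x',C_k)$. Hence, whatever the order of the projections,
\begin{equation}\label{bound}
0\le\xi_k\le2\alpha_k,\qquad0\le\eta_k\le2\beta_k .
\end{equation}

\smallskip
3. \emph{The order of projections.} The sequence of indices will be the concatenation $\omega_1\omega_2\dots$, read from left to right, of the words
$$
\omega_k=(i_kj_k)^{N_k}\ \ (k\text{ double}),\qquad\omega_k=\big((i_kj_k)^{N_k}j_k'\big)^{M_k}\ \ (k\text{ triple}).
$$
To choose the exponents, consider the \emph{$k$th model}. It consists of the sets defined in the variables $(x,\xi_k,\eta_k)$ by the conditions \eqref{sets} for this $k$ alone. Start it at $(\bar x,0,0)$ with $\bar x\in T_k$, and write $\delta=|x-X_k|\le5$. By the first property of $C_k$ and by \eqref{aux}, \eqref{move}, the letter $i_k$ moves $x$ straight towards $X_k$ by $(\delta-s_k)/(1+\kappa_k^{-1})$. The relations $0\le s_k\le\delta$ and $x\in T_k$ persist.

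For double $k$, the word $i_kj_k$ multiplies $\delta$ by $(1+\alpha_k^2)^{-1}$. For triple $k$, it preserves $\delta+\beta_k\eta_k$ and multiplies $\delta-\eta_k/\beta_k$ by $\alpha_k^{-2}/(1+\kappa_k^{-1})<1$. So $(i_kj_k)^Nj_k'$ multiplies $\delta$ by a factor which does not depend on $\bar x$ and tends to $(1+\beta_k^2)^{-1}$ as $N\to\infty$.

For triple $k$ choose $M_k$, \emph{depending on $\beta_k$ but not on $\alpha_k$}, with $5(1+\beta_k^2)^{-M_k}<\theta_k$. For double $k$ put $M_k=1$. In both cases, once $\alpha_k$ is known, choose $N_k\ge1$ so that in the model $\omega_k$ ends with $\delta\le\theta_k$ for every $\bar x\in T_k$.

\smallskip
4. \emph{The parameters.} Let $\Lambda_{k,l}$ be the sum of the numbers $\lambda_k$ over all steps of the word $\omega_l$ in the true iteration. We arrange that
\begin{equation}\label{small}
\Lambda_{k,l}\le2^{-k}\theta_l\quad\text{whenever }l\in F_k .
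\end{equation}
By \eqref{aux} and \eqref{bound}, the sum of $\lambda_k$ over consecutive steps avoiding $j_k$ is at most $2\alpha_k^2$. For triple $k$, over steps avoiding $j'_k$ it is at most $2\beta_k^2$. Over steps avoiding $i_k$ it is zero. The word $\omega_l$, of length $|\omega_l|$, splits into at most $2M_l$ pieces, each using at most two different letters. Therefore
\begin{itemize}
\item[(I)] $\Lambda_{k,l}\le2\alpha_k^2|\omega_l|$ in all cases;
\item[(II)] $\Lambda_{k,l}\le4\beta_k^2M_l$ if $k$ is triple;
\item[(III)] $\Lambda_{k,l}\le2\alpha_k^2$ if $k$ and $l$ are double and $I_k\ne I_l$.
\end{itemize}
Split $\mathbb N$ into consecutive finite intervals $S_1,S_2,\dots$ such that $F_k\subset S_1\cup\dots\cup S_{s+1}$ for $k\in S_s$. Put $R_t=S_{2t-1}\cup S_{2t}$. We make three passes.

In the first pass we choose $\beta_k$, and with it $M_k$, for triple $k$. We go through all $k$ in the odd intervals in increasing order, and then through all $k$ in the even intervals in increasing order. Using (II), take $\beta_k$ so small that \eqref{small} holds for each $l\in F_k$ whose $M_l$ is already known. This includes all double $l$.

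In the second pass we choose $\alpha_k$, and with it $\omega_k$, for triple $k$. We go through $R_1,R_2,\dots$, traversing each in \emph{decreasing} order. Using (I), secure \eqref{small} for each $l\in F_k$ whose word is already known.

This settles every triple $k$. Indeed, let $k\in R_t$ and let $l\in F_k$ be triple. If $l$ lies before $R_t$, or if $l\in R_t$ and $l>k$, the second pass applies. If $l\in R_t$ and $l<k$, the first pass applies. If $l$ lies after $R_t$, then $k\in S_{2t}$ and $l\in S_{2t+1}$, so the first pass applies again.

In the third pass we choose $\alpha_k$ and $\omega_k$ for double $k$, in increasing order. If $l\in F_k$ is triple or $l<k$, then $\omega_l$ is known, and we use (I). For the remaining $l\in F_k$ we have $I_l\ne I_k$, and we use (III).

\smallskip
5. \emph{Comparison with the models.} During $\omega_l$, compare the part $p=(x,\xi_l,\eta_l)$ of the true iterate with an iterate $q$ of the $l$th model. Let a letter $i$ take them to $p'$ and $q'$. Both points lie in the $i$th set of the model, and $q-q'$ is an outer normal to it at $q'$. By \eqref{aux} and \eqref{move},
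$$
p-p'=\nu+\sum_{k\ne l,\ i_k=i}\lambda_k(\nu_k,0,0),
$$
where $\nu$ is an outer normal to the same set at $p'$. Hence $\la\nu-(q-q'),p'-q'\ra\ge0$. If $k$ occurs in the sum and $l\notin F_k$, then the first component of $q'$ lies in $T_l\subset C_k$, so $\la(\nu_k,0,0),p'-q'\ra\ge0$. It follows that
$$
|p'-q'|^2\le\Big(|p-q|+\sum_{k:\ l\in F_k}\lambda_k\Big)|p'-q'| .
$$
By \eqref{small}, the distance $|p-q|$ thus grows by at most $\theta_l$ during $\omega_l$.

Let $x^{(l)}$ be the component $x$ after $\omega_l$, with $x^{(0)}=X_0$, and let $e_l=|x^{(l)}-X_l|$. By \eqref{bound}, $|(\xi_l,\eta_l)|\le3\theta_l$. Starting the model at $(\bar x,0,0)$ with $\bar x\in T_l$, we get
$$
\dist(x,T_l)\le|x^{(l-1)}-\bar x|+4\theta_l\ \text{ during }\omega_l,\qquad e_l\le|x^{(l-1)}-\bar x|+5\theta_l .
$$
For double $l$ take $\bar x=X_{l-1}$, which gives $e_l\le e_{l-1}+5\theta_l$. For triple $l$ with $e_{l-1}\le\rho_l$ we may take $\bar x=x^{(l-1)}$. This erases the accumulated error and gives $e_l\le5\theta_l$. By \eqref{theta} and induction, $e_l\le\rho_k$ whenever $k$ is triple and $k^-\le l<k$. In particular, the second choice is available for every triple $l$.

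Consequently $e_l\to0$, and the largest value of $|x-X_l|$ during $\omega_l$ tends to zero. By (b), the components $x$ have the same partial weak limits as $\{y_n\}$.

Finally, fix $k$. The coordinates $\xi_k$ and $\eta_k$ are each set to zero infinitely often. They can increase only at a letter $i_k$, and after an increase both are at most $\dist(x',C_k)$. If this letter belongs to $\omega_l$ with $l\notin F_k\cup\{k\}$, then $\dist(x',C_k)\le\dist(x',T_l)$, which tends to zero as $l\to\infty$. Thus $\xi_k,\eta_k\to0$ along the iteration, and $(\xi,\eta)\wto0$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{all}]
Add to the frame a ball $B_{K+1}$ about $0$ containing all $y_n$, and add $K+1$ to every $J_n$. Then $|J_n|\ge3$ for all $n$, and Theorem~\ref{real} applies.
\end{proof}

By a \emph{loop} we mean an ascending path on a compact interval which starts and ends at $0$. The constant path at $0$ is a loop, and so is a petal extended by $0$ at both ends. Hence the next statement gives (iii)$\Rightarrow$(i) and completes the proof of Theorem~\ref{four}.

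\begin{corollary}\label{loops}
If $K\ge3$, then every nonempty weakly compact union $W$ of loops for a frame of $K$ sets is a $K$-limit set.
\end{corollary}

\begin{proof}
Fix a metric for the weak topology of $W$. Choose loops $\gamma_k\subset W$ so that $\bigcup_{k\ge m}\gamma_k$ is dense in $W$ for each $m$. Every parameter $\tau$ of $\gamma_k$ has a neighborhood whose image has diameter less than $1/k$, on which $J(\gamma_k(\cdot))\subset J:=J(\gamma_k(\tau))$, and on which $\la\gamma_k(\cdot),a\ra$ is nondecreasing for all $a\in B_J$. By Cousin's lemma, the domain splits into finitely many intervals $[t,t']$, each lying in such a neighborhood of one of its own points $\tau$.

Assign the set $J(\gamma_k(\tau))$ to the step from $\gamma_k(t)$ to $\gamma_k(t')$. This step satisfies (A3) with zero error. If its set $J$ has two elements, then $J(\gamma_k(\cdot))=J$ on $[t,t']$, so both ends lie in $B_J$. List the steps of $\gamma_1,\gamma_2,\dots$ in order. Between consecutive loops insert a step from $0$ to $0$ with the set $\{1,\dots,K\}$. The resulting sequence satisfies the assumptions of Theorem~\ref{real}, and its set of partial weak limits is $W$.
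\end{proof}

\section{Topological types of limit sets}\label{sec:top}

We have yet to show that petals exist. All our examples are built from one curve.

\begin{lemma}\label{curve}
There are a separable Hilbert space $E_0$, closed convex cones $Q_1,Q_2,Q_3\subset E_0$ with intersection $\{0\}$, a weakly continuous $g:[0,1]\to E_0$, and numbers $0=t_0<t_1<\dots\to1$ such that:
\begin{itemize}
\item[(a)] $|g(0)|=1$, $|g|$ is strictly increasing on $[0,1)$, and $g(1)=0$;
\item[(b)] if $n\equiv r\pmod3$, then $g([t_{n-1},t_n])\subset Q_r$, and for each $a\in Q_r$ the function $\la g(\cdot),a\ra$ is nonnegative and nondecreasing on $[t_{n-1},t_n]$.
\end{itemize}
\end{lemma}

\begin{proof}
All congruences are modulo $3$. We construct a sequence $w_n\wto0$, $n\ge0$, with $w_0\ne0$ and $w_n\ne w_{n-1}$, such that
\begin{equation}\label{gram}
\begin{aligned}
\la w_n,w_m\ra&\ge0\quad\text{for all }m,n,\\
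\la w_n-w_{n-1},w_m\ra&\ge0\quad\text{if $m\equiv n$ or }m\equiv n-1 .
\end{aligned}
\end{equation}
For $k\ge0$ put $v_k=\exp\big(2\sum_{j=1}^kj^{-2}\big)\,u\big(\sum_{j=1}^kj^{-1}\big)$. Then $v_k\wto0$, and by \eqref{gauss}
\begin{equation}\label{onesided}
\la v_k,v_l\ra>0\ \text{ for all }k,l,\qquad\la v_k-v_{k-1},v_l\ra>0\ \text{ for }l\ge k-1 .
\end{equation}
We work in $L_2\oplus\Pi_1\oplus\Pi_2\oplus\cdots$, where the $\Pi_k$ are Euclidean planes. After stage $k$ we shall have points $w_0,\dots,w_{n_k}$ in $L_2\oplus\Pi_1\oplus\dots\oplus\Pi_k$ satisfying \eqref{gram} strictly, with $n_k\equiv0$ and $w_{n_k}=v_k$. Their $L_2$-components will be the consecutive points of a subdivision of the polygonal line $v_0v_1\dots v_k$. Begin with $n_0=0$ and $w_0=v_0$.

At stage $k$, take in $\Pi_k$ an equilateral triangle with unit sides and vertices $e_0=0,e_1,e_2$, indexed modulo $3$. The vectors $f_m=e_{m+1}-e_{m-1}$ satisfy $\la e_n-e_{n-1},f_m\ra=1/2$ for $m\equiv n$ and for $m\equiv n-1$. Given $0<b<2^{-k}$ and $N\equiv0$, add $bf_m$ to $w_m$ for each $m<n_{k-1}$, and put $n_k=n_{k-1}+N$ and
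$$
w_{n_{k-1}+j}=v_{k-1}+\frac jN(v_k-v_{k-1})+N^{-2/3}e_j,\qquad0\le j\le N .
$$
By \eqref{onesided}, the products of points of $[v_{k-1},v_k]$ with one another, with the old points, and with the old differences are bounded below by a positive number. So we can fix $b$ so small that, for all large $N$, the inequalities \eqref{gram} not involving a new difference hold strictly. For $n>n_{k-1}$ and $m\equiv n$ or $m\equiv n-1$ we have
$$
\la w_n-w_{n-1},w_m\ra\ge
\begin{cases}
\frac b2N^{-2/3}-CN^{-1},&m<n_{k-1},\\
cN^{-1}-N^{-4/3},&m\ge n_{k-1},
\end{cases}
$$
where $c,C>0$ do not depend on $N$. A large $N$ completes the stage.

Each $w_m$ converges in norm as $k\to\infty$. The limits, again denoted by $w_m$, are bounded and satisfy \eqref{gram}. Their $L_2$-components tend weakly to zero, and their $\Pi_k$-components vanish for $m\ge n_k$. Hence $w_m\wto0$.

Rescale so that $|w_0|=1$. Let $E_0$ be the closed span of the $w_m$, and put
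$$
Q_r=\{a\in E_0:\la w_m,a\ra\ge0\text{ for all }m,\ \la w_n-w_{n-1},a\ra\ge0\text{ for }n\equiv r\}.
$$
If $a$ lies in all three cones, then $\la w_n,a\ra$ is nonnegative, nondecreasing and tends to zero, so $a=0$. Let $t_n=1-2^{-n}$, let $g$ map $[t_{n-1},t_n]$ affinely onto $[w_{n-1},w_n]$, and let $g(1)=0$. Then (b) follows from \eqref{gram}. Taking $a=g(s)$ in (b) gives $|g(t)|^2\ge|g(s)|^2+|g(t)-g(s)|^2$ for $t_{n-1}\le s<t\le t_n$, which proves (a).
\end{proof}

By the lemma, $\Gamma=[0,g(0)]\cup g([0,1])$ consists of $0$ and a petal for the frame $Q_1\cap B,\ Q_2\cap B,\ Q_3\cap B,\ B$, where $B$ is a large ball about $0$. Thus the topological circle $\Gamma$ is a $4$-limit set.

\begin{theorem}\label{poly}
Let $X$ be a nonempty compact polyhedron.
\begin{itemize}
\item[(i)] $X$ is homeomorphic to a $4$-limit set if and only if it is connected and has at most one cut point.
\item[(ii)] $X$ is homeomorphic to a $K$-limit set for some $K$ if and only if it is connected and has finitely many cut points.
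\end{itemize}
\end{theorem}

\begin{proof}
1. \emph{Necessity.} In (i) it follows from Corollary~\ref{cut}. For (ii), identify $X$ with the limit set $W$ of an admissible sequence $\{y_n\}$. It is connected by (A1). Suppose that it has infinitely many cut points, and fix a triangulation. A point of a simplex of dimension at least two, other than a vertex, has a connected punctured neighborhood in $X$. So some cut point lies inside an edge which is a face of no other simplex, and every interior point of this edge separates its ends.

Near an interior point of this edge at which $|J(\cdot)|$ is least, we find a closed arc $L$ on which $J(\cdot)$ has a constant value $J$. Let $f:W\to[0,1]$ be continuous, map $L$ homeomorphically onto $[0,1]$, and equal $0$ and $1$ on the two sides of $L$. Extend $f$ weakly continuously to a ball containing all $y_n$. Let $p,q\in L$ be the points with $f(p)=1/3$ and $f(q)=2/3$.

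The sequence $f(y_n)$ has increments tending to zero and clusters at $0$ and at $1$. Hence it crosses $[1/3,2/3]$ infinitely often in both directions, and the iterates at the ends of the crossings tend weakly to $p$ and $q$. By (A2), $J_n\subset J$ for all large $n$ with $f(y_n)\in[1/3,2/3]$. So (M) gives both $\la q-p,p\ra\ge0$ and $\la p-q,q\ra\ge0$. Adding these, we get $p=q$, a contradiction.

\smallskip
2. \emph{Sufficiency without cut points.} Call a pair $(X,o)$, $o\in X$, \emph{$K$-good} if there is a homeomorphism of $X$ onto a union of loops for a frame of $K$ sets, taking $o$ to $0$. By Corollary~\ref{loops} it suffices to find good pairs. We first show that $(X,o)$ is $4$-good for every $o$ if $X$ is connected and has no cut points. We may assume that $X\ne\{o\}$.

Triangulate $X$ with $o$ as a vertex. Take a maximal simplex $\Delta\ni o$ and subdivide it by starring at its barycenter $o'$. Collapsing the edge $[o,o']$ to a point does not change $(X,o)$ up to homeomorphism. To see this, write the points of $\Delta$ as $o+r(p-o)$, with $0\le r\le1$ and $p$ in the opposite face $F$, and let $o'$ correspond to $(r_0,p_0)$. Take a continuous $\chi:F\to[0,1]$ which vanishes on the relative boundary of $F$ and equals $1$ exactly at $p_0$. The substitution
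$$
r\mapsto(1-\chi(p))r+\chi(p)(r-r_0)_+/(1-r_0)
$$
maps $\Delta$ continuously onto itself, fixes its boundary, and identifies just the points of $[o,o']$.

For each vertex $v$, the connected set $X\setminus\{v\}$ retracts onto the subcomplex spanned by the other vertices. So the $1$-skeleton is a $2$-connected graph. By the theorem of Lempel, Even and Cederbaum \cite{LEC}, for any edge $oo'$ of such a graph the vertices can be numbered $v_0=o,v_1,\dots,v_m=o'$ so that each $v_k$, $0<k<m$, has a neighbor with a smaller number and a neighbor with a larger one. Let $b_0,\dots,b_m$ be the barycentric coordinates on $X$. On $X\setminus\{v_m\}$ put
$$
\psi_k=\frac{b_k+\dots+b_{m-1}}{1-b_m}\quad(1\le k<m),\qquad\psi_m=b_m\psi_1,
$$
and define $\Phi:X\to E_0^m$ by
$$
\Phi=\big(\psi_1\,g(b_m),\dots,\psi_m\,g(b_m)\big),\qquad\Phi(v_m)=0 .
$$
This map is weakly continuous, since $0\le\psi_k\le1$ and $g(1)=0$. It vanishes exactly on $[v_0,v_m]$. Elsewhere it is injective: its first and last components determine $b_m$, and then all $\psi_k$ are determined. Hence $\Phi(X)$ is homeomorphic to $X$, with $0$ corresponding to $o$. As a frame take a ball $B_4\supset\Phi(X)$ about $0$ and the sets $B_r=Q_r^m\cap B_4$, $r=1,2,3$.

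Each $x\notin[v_0,v_m]$ lies on a path from $v_0$ to $v_m$ along which $b_m$ and all $\psi_k$ are nondecreasing. Indeed, let $\bar x$ be obtained from $x$ by setting $b_m$ to zero and renormalizing. Let $v_i$ and $v_j$ be the first and the last vertex of the smallest simplex containing $\bar x$. Go from $v_0$ to $v_i$ along edges, with increasing vertex numbers, and then straight to $\bar x$. If $x\ne\bar x$, continue straight through $x$ to $v_m$. Otherwise go straight to $v_j$, and then to $v_m$ along edges, with increasing vertex numbers.

The image of this path under $\Phi$ is a loop. Indeed, on the part where $b_m\in[t_{n-1},t_n]$, $n\equiv r\pmod 3$, it lies in $B_r\cap B_4$. On the same part the function
$$
\la\Phi,a\ra=\sum_k\psi_k\la g(b_m),a_k\ra
$$
is nondecreasing for each $a=(a_1,\dots,a_m)\in B_r$, by Lemma~\ref{curve}. The one or two parts containing a given parameter with $b_m<1$ form a neighborhood of it. At the final point $\Phi=0$, and there is nothing to check.

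\smallskip
3. \emph{Gluing.} Let $X$ be connected with finitely many cut points, and let $c$ be one of them. The closures $X_1,\dots,X_n$ of the components of $X\setminus\{c\}$ are connected polyhedra, each with fewer cut points than $X$.

If $c$ is the only cut point, then all the pairs $(X_s,c)$ are $4$-good. Place their images in mutually orthogonal spaces, and let $B_i$ be the product of the $i$th sets of their frames. This shows that $(X,c)$ is $4$-good, and proves (i).

For (ii), we show by induction on the number of cut points that every pair $(X,o)$ is $K$-good for some $K\ge4$. Let $o\in X_1$. The pairs $(X_1,o)$, $(X_2,c),\dots,(X_n,c)$ are good by the induction hypothesis, and we attach them one at a time, as follows. Let $W'$ and $W''$ be unions of loops for frames $\{B_i'\}$ and $\{B_j''\}$, let $B'\supset W'$ and $B''\supset W''$ be balls about $0$, and let $w\in W'$. Then
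$$
(W'\times\{0\})\cup(\{w\}\times W'')
$$
is a union of loops for the frame consisting of all $B_i'\times B''$ and all $B'\times B_j''$. To pass through a point of the second part, follow a loop of $W'$ up to $w$, run through a loop of $W''$, and finish the first loop.
\end{proof}

A fifth set also destroys the other two conclusions of Corollary~\ref{cut}.

\begin{theorem}\label{five}
For every nonempty compact connected metric space $Y$ there is a $5$-limit set which is homeomorphic to $S^1\times Y$ and does not contain $0$. In particular, for $K=5$ the set $W(x_0)$ need not be arcwise connected and need not meet $\bigcap A_i$.
\end{theorem}

\begin{proof}
Embed $Y$ as a norm compact subset of the unit ball $U$ of $\ell_2$ with $0\notin Y$. Let $\Gamma$ and $B$ be as above. In $E_0\oplus\ell_2$ take the frame
\begin{gather*}
B_r=(Q_r\cap B)\times U\quad(r=1,2,3),\qquad B_4=B\times U,\\
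B_5=\{(s\,g(0),z):|z|\le s\le1\}.
\end{gather*}
Since $Y$ is compact and connected, there is a sequence $z_k\in Y$ which clusters at every point of $Y$ and satisfies $1>\delta_k:=|z_k-z_{k-1}|\to0$. For $k=1,2,\dots$ do the following. Go along the segment from $(0,z_{k-1})$ to $((1-\delta_k)g(0),z_{k-1})$. Make one step to $(g(0),z_k)$, with the index set $\{1,4,5\}$. Then follow the path $(g(t),z_k)$ to $(0,z_k)$.

The segment and the last path are ascending, and we cut them into steps as in the proof of Corollary~\ref{loops}. The middle step ends in $B_{\{1,4,5\}}$, and its product with any $(s\,g(0),z)\in B_5$ is at least $\delta_ks-\delta_k|z|\ge0$. So Theorem~\ref{real} applies, and $\Gamma\times Y$ is a $5$-limit set.
\end{proof}

For four sets, Theorem~\ref{four} shows that the additional set in Theorem~\ref{all} is not needed. We do not know whether this is so in general.

\begin{problem}
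Can $K+1$ be replaced by $K$ in Theorem~\ref{all} when $K\ge5$?
\end{problem}

\section{Limit sets of greedy steps}

In \cite{BK} the same restrictions were found for weak limits of projections and of greedy residuals. Our results turn this analogy into an inclusion.

Let $D_1,\dots,D_K$ be subsets of the unit sphere of $H$ such that the cones $A_i=\{a:\la a,d\ra\le0\text{ for all }d\in D_i\}$ meet only at $0$. Let $i(n)$ take each value infinitely often, with $i(n)\ne i(n+1)$. The greedy residuals are
$$
x_n=x_{n-1}-\la x_{n-1},d_n\ra d_n .
$$
Here $d_n\in D_{i(n)}$ maximizes $\la x_{n-1},d\ra$ if the supremum is positive, in which case it is assumed to be attained. Otherwise $d_n=0$.

\begin{theorem}
The partial weak limits of the greedy residuals form a $(K+1)$-limit set. If $K=4$, they form a $4$-limit set, and so consist of $0$ and of petals.
\end{theorem}

\begin{proof}
We have $|x_n-x_{n-1}|^2=|x_{n-1}|^2-|x_n|^2\to0$. Moreover,
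$$
\la x_{n-1},d\ra\le|x_n-x_{n-1}|\ \ (d\in D_{i(n)}),\qquad\la x_n-x_{n-1},a\ra\ge0\ \ (a\in A_{i(n)}).
$$
Let $E$ be the closed span of the residuals. Then $\{x_n\}$ is admissible for the frame $A_i\cap E\cap B(0,|x_0|)$, with $J_n=\{i(n),i(n+1)\}$. Apply Theorems~\ref{four} and~\ref{all}.
\end{proof}

The sets constructed in Section~\ref{sec:suf} are not cones, and we do not claim the opposite inclusion.

\end{document}
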